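# Hinge loss diagonal descent without separability or nondegeneracy: exact linear rates and the complexity of inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diagonal descent on the dual of the hinge loss is an iterative regularization method for classification. On separable data, Apidopoulos, Poggio, Rosasco and Villa proved a linear rate for the basic method and an $O(1/t)$ rate for its inertial variant, and they suggested that the latter is also linear. We extend both results to data that need not be separable, and we sharpen both. For the basic method we identify the limit and give a linear convergence factor that is optimal on every separable data set. For the inertial method we prove that all but $O(\log^{\max\{k,1\}}(1/\varepsilon))$ iterates are $\varepsilon$-accurate, where, for separable data, $k$ is the dimension of the dual solution set. No restart, uniqueness or strict complementarity is needed. If $k\le1$, the whole sequence converges linearly. For $k=2$ the bound is attained, and even the best iterate can fail to converge linearly.

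## 1 Introduction

An optimization method that fits a data set also chooses among the many models that fit it. Iterative regularization uses this choice in place of an explicit penalty. In linear classification the natural target is the maximum margin separator. Gradient descent on the logistic loss approaches it at a logarithmic rate [21], and dual acceleration gives a margin rate $O(\log t/t^2)$ [13].

Building on dual diagonal descent [9, 5], Apidopoulos, Poggio, Rosasco and Villa [1] introduced two methods for the hinge loss. Their main results assume separable data. They state that the first method converges linearly [1, Theorem 5.1] and that the second, an inertial method of FISTA type [4, 6], has error $O(1/t)$ [1, Theorem 5.2]. The question of a linear rate for the second method is raised in [1, Remark 5.1].

We study the same two algorithms, without modification. We remove the separability assumption under a condition on the regularization schedule, and we find the optimal convergence factor of the first method. For the inertial method we reduce the iteration complexity from polynomial to polylogarithmic in $1/\varepsilon$. We also answer the question in [1]: a linear rate always holds when the dual solution set has dimension at most one, and it can fail in dimension two, where the worst-case error of the best iterate is $\exp(-\Theta(\sqrt t))$. The main idea is to treat the inertial iterates as an inelastic billiard in a polyhedral cone and to count collisions.

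Section 2 defines the target solution and Section 3 recalls the algorithms. Section 4 states the results and compares them with earlier work, and Section 5 lists open questions. All proofs are in Appendix A.

### 1.1 Notation

Norms of vectors are Euclidean, and coordinates are written as superscripts. The vector $\mathbf 1$ has all entries equal to one. For a positive semidefinite matrix $A$ we set $\|u\|_A^2=\langle u,Au\rangle$. For a closed convex set $P$, we write $\operatorname{proj}_P$ for the projection, and $T_P(u)$ and $N_P(u)$ for the tangent and normal cones. The lineality space $\operatorname{lin}P$ is the largest subspace $L$ with $P+L=P$. The angle between two nonzero vectors is $\angle(u,v)\in[0,\pi]$. Time intervals consist of integers, and $C$ denotes a positive constant that may change from line to line.

## 2 Background: minimum norm solutions with and without separability

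Given data $(x_i,y_i)\in\mathbb R^d\times\{-1,1\}$, $i\le n$, let $Z\ne0$ be the matrix with rows $z_i=y_ix_i$. The data are *separable* if $Zw>0$ for some $w$. In that case the maximum margin direction is the direction of
$$w_*=\arg\min\{\|w\|: Zw\ge\mathbf 1\}.$$

For general data and $c\in(0,\infty]$, consider the Huberized hinge loss
$$\ell_c(m)=\max_{0\le v\le c}\{v(1-m)-v^2/2\}.$$
For $c=\infty$ this is the squared hinge loss $\frac12(1-m)_+^2$. We let $w^\dagger$ be the minimizer of least norm of
$$w\mapsto\sum_{i=1}^n\ell_c(\langle z_i,w\rangle).\tag{2.1}$$
It exists by Lemma A.3. On separable data, $w^\dagger=w_*$ for every $c$.

## 3 Diagonal descent for the hinge loss

Let $0<\gamma\le\|Z\|_{op}^{-2}$, let $\lambda_t>0$ decrease to zero, and let $a_0=a_1\in[0,1/\lambda_0]^n$. Given momentum parameters $\beta_t$, we write
$$\hat a_t=a_t+\beta_t(a_t-a_{t-1}),$$
and we use the hat in the same way for any other sequence. For $t\ge1$, both methods of [1] read
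$$a_{t+1}=\operatorname{proj}_{[0,1/\lambda_t]^n}\big(\hat a_t+\gamma(\mathbf 1-ZZ^\top\hat a_t)\big),\qquad w_t=Z^\top a_t.\tag{3.1}$$
Our $a_t$ is the negative of the dual variable in [1].

**Algorithm 1 (basic method).** Run (3.1) with $\beta_t=0$.

**Algorithm 2 (inertial method).** Run (3.1) with $\beta_t=t/(t+\alpha)$, where $\alpha>1$.

Set $\varphi_t=\gamma t$ for Algorithm 1, and $\varphi_t=\gamma t(t+2\alpha+3)/(2\alpha+2)$ for Algorithm 2. In both cases
$$\varphi_t-\varphi_{t-1}=\beta_t(\varphi_{t-1}-\varphi_{t-2})+\gamma.\tag{3.2}$$
The growth of $1/\lambda_t$ relative to $\varphi_t$ determines the parameter $c$ in (2.1).

**Assumption 1.** One of the following holds.

- (a) The data are separable and the schedule is arbitrary. We set $c=\infty$.
- (b) The data are arbitrary and $(\lambda_t^{-1}-\lambda_{t-1}^{-1})/(\varphi_t-\varphi_{t-1})\to\infty$. We set $c=\infty$.
- (c) The data are arbitrary and $\lambda_t^{-1}=c\varphi_t+b$ for all large $t$, with $0<c<\infty$ and $b\in\mathbb R$.

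For example, a geometric schedule satisfies (b) for both algorithms.

## 4 Main results and convergence analysis

The rates depend on two quantities. Let $p$ be the projection of $\mathbf 1$ onto $\{v\in[0,c]^n:Z^\top v=0\}$, and set $g=Zw^\dagger-\mathbf 1+p$. Define
$$\begin{aligned}
\mathcal B&=\{u\in\mathbb R^n:\ u^i\ge0\text{ if }p^i=0,\ \ u^i\le0\text{ if }p^i=c\},\\
\mathcal F&=\{u\in\mathcal B:\ u^i=0\text{ if }g^i\neq0\},\\
\mathcal S&=\{u\in\mathcal F:\ Z^\top u=w^\dagger\}.
\end{aligned}$$
The set $\mathcal S$ is nonempty by Lemma A.3. For separable data $p=0$, the cone $\mathcal F$ consists of the nonnegative weights on the points with $\langle z_i,w_*\rangle=1$, and $\mathcal S$ is the solution set of the dual hard margin problem. We set
$$\sigma=\inf_{u\in\mathcal F\setminus\mathcal S}\frac{\|Z^\top u-w^\dagger\|}{\operatorname{dist}(u,\mathcal S)},\qquad k=\dim\mathcal S-\dim\operatorname{lin}\mathcal S,$$
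with $\sigma=\gamma^{-1/2}$ if $\mathcal F=\mathcal S$. Hoffman's bound and the step size condition give $0<\gamma\sigma^2\le1$. For separable data, $k=\dim\mathcal S$.

The constants in the following theorems may depend on the data, the parameters and the initialization.

**Theorem 4.1.** *Let $w_t$ be generated by Algorithm 1.*

1. *Under Assumption 1, for all large $t$,*
$$\|w_t-w^\dagger\|\le C(1-\gamma\sigma^2)^t.$$
2. *For every separable data set and all small enough $\lambda_0$, there is an initialization with $w_1\ne w_*$ and*
$$\|w_t-w_*\|=(1-\gamma\sigma^2)^{t-1}\|w_1-w_*\|\qquad\text{for all }t\ge2.$$
3. *Suppose that the data are not separable, that no nonempty subfamily of the $z_i$ sums to zero, and that $\lambda_t^{-1}-\lambda_{t-1}^{-1}\to0$. Then $w_t$ does not converge linearly to any point.*

**Theorem 4.2.** *Let $w_t$ be generated by Algorithm 2 under Assumption 1, and put $\bar k=\max\{k,1\}$. Then $\|w_t-w^\dagger\|=O(t^{-\alpha})$, and for every $\varepsilon\in(0,1/2]$,*
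$$\#\{t\ge1:\ \|w_t-w^\dagger\|>\varepsilon\}\le C\log^{\bar k}(1/\varepsilon).\tag{4.1}$$
*In particular,*
$$\min_{1\le s\le t}\|w_s-w^\dagger\|\le C\exp\big(-t^{1/\bar k}/C\big).\tag{4.2}$$
*If $k\le1$, then $\|w_t-w^\dagger\|\le C\rho^t$ for some $\rho\in(0,1)$ and all $t$.*

**Theorem 4.3.** *For every $\alpha>1$ there are a separable data set of eight points in $\mathbb R^8$, with $k=2$ and $\|Z\|_{op}=1$, and an initialization with the following property. For $\gamma=1$ and every schedule with $\lambda_0$ small enough, Algorithm 2 satisfies*
$$\|w_t-w_*\|\ge\exp(-C\sqrt t)\qquad\text{for all }t\ge1.$$

Thus the exponents in (4.1) and (4.2) are optimal for $k=2$, and the last assertion of Theorem 4.2 does not extend to $k=2$.

**Remark 4.1 (Parameter choice).** Let $\lambda_t=\lambda/t^\theta$ for $t\ge1$. By Theorem 4.1, Algorithm 1 converges linearly on every data set if and only if $\theta\ge1$. For $\theta>1$ its limit minimizes the squared hinge loss. For $\theta=1$, a choice used in the experiments of [1], it minimizes the Huberized loss with $c=1/(\gamma\lambda)$.

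**Remark 4.2 (Error metrics).** On separable data the margin gap is $O(\|w_t-w_*\|)$ and the angle gap is $O(\|w_t-w_*\|^2)$; see [1, Lemma A.4]. Our upper bounds therefore apply to both. In this case one can also select an iterate satisfying (4.2) by taking the smallest dual objective value. Indeed, by Lemma A.4 and its proof, the dual objective gap is at least $\frac12\|w_t-w_*\|^2$, with equality for large $t$.

### 4.1 Comparison with earlier convergence results

**The basic method.** The factor in [1, Theorem 5.1] is $(1+\gamma\mu)^{-1/2}$. The formula for $\mu$ given there implies
$$\mu\le\big(16\tau^2(1+\|w_*\|^2)\big)^{-1},$$
where $\tau$ is a Hoffman constant for the equations prescribing $Z^\top u$ and $\langle\mathbf 1,u\rangle$ on a box. On $\mathcal F$ we have $\langle\mathbf 1,u\rangle=\langle w_*,Z^\top u\rangle$, so $\sigma^2\ge(\tau^2(1+\|w_*\|^2))^{-1}\ge16\mu$. Our decay exponent is thus at least 32 times larger. Moreover, $\sigma$ depends neither on the initialization nor on the points off the margin. Unlike the prefactors in [1], ours are not explicit.

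Linear rates based on error bounds are classical for feasible problems [12, 19], and sharp local rates are known under nondegeneracy [17]. A different method maximizes the margin exponentially fast on separable data satisfying a nondegeneracy condition [23].

For inconsistent constraints, least squares limits are known for the simultaneous Hildreth method [11], and with a linear rate for the augmented Lagrangian method [7]. These are the closest precedents for case (b) of Assumption 1. The idea of subtracting a drift from a divergent iteration comes from the theory of nonexpansive maps; see [15]. We know of no earlier analysis of the Huberized limit in case (c).

**The inertial method.** The available linear rates for FISTA type methods use strong convexity [3, 16], local strong convexity or strict complementarity [22, 14, 17], momentum bounded away from one [24], or restarts [8]. For the unrestarted method with nonunique solutions, Aujol, Dossal, Labarrière and Rondepierre [2] prove an objective gap $O(t^{-2\alpha/3})$ under quadratic growth, for $\alpha\ge3+3/\sqrt2$. Here this corresponds to $O(\varepsilon^{-3/\alpha})$ iterations, against $O(1/\varepsilon)$ in [1]. For fixed $\alpha$, the bound (4.1) grows more slowly than every power of $1/\varepsilon$.

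The induction over faces in our proof is inspired by Sinai's bound on the number of elastic reflections in a polyhedral angle [20]. The example in Theorem 4.3 is inspired by inelastic collapse [18]. Its orbit is held near the collapse threshold by using the dependence of a discrete collision on its phase.

### 4.2 Stability

Flipping labels may destroy separability. The estimate of [1, Theorem 5.3] for the resulting iterates $\tilde w_t$ grows linearly in $t$. Under schedule (b) or (c), Theorem 4.1 applies directly to the corrupted data. It shows that $\tilde w_t$ converges linearly to the least norm minimizer $\tilde w^\dagger$ of (2.1) for those data. Hence the error stays bounded and tends to $\|\tilde w^\dagger-w_*\|$. We do not claim that this limit is small, so early stopping can still be useful.

## 5 Conclusion and open questions

For suitable schedules, hinge loss diagonal descent converges linearly on every data set. Its inertial variant has polylogarithmic complexity, but need not converge linearly. We do not know whether the exponent in (4.1) is optimal for $k\ge3$. It would also be useful to have explicit constants in Theorem 4.2, and to know whether the behavior in Theorem 4.3 is confined to a null set of initializations.

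## A Appendix

Paragraph A.1 contains two standard tools, and paragraph A.2 reduces both algorithms to an iteration on a cone. The three theorems are proved in paragraphs A.3, A.4 and A.5.

### A.1 General lemmas

**Lemma A.1 (Hoffman [10]).** *Given matrices $E$ and $G$, there is a constant $H$ such that, whenever $P=\{u:Eu=b,\ Gu\le b'\}$ is nonempty,*
$$\operatorname{dist}(u,P)\le H\big(\|Eu-b\|+\|(Gu-b')_+\|\big)\qquad\text{for all }u.$$
*The constant does not depend on $b$ or $b'$.*

The next lemma is the descent inequality of [4], with the quadratic terms kept exactly.

**Lemma A.2.** *Let $\Phi$ be quadratic with Hessian $2A$, where $0\preceq A\preceq\mathrm{Id}$, and put $M=\mathrm{Id}-A$. Let $P$ be closed and convex, and let $u^+=\operatorname{proj}_P(q-\frac12\nabla\Phi(q))$. Then, for all $u\in P$,*
$$\Phi(u^+)+\|u^+-u\|^2+\|q-u^+\|_M^2\le\Phi(u)+\|q-u\|_M^2,\tag{A.1}$$
$$\Phi(u^+)-\Phi(u)\le2\|q-u^+\|_M\,\|u^+-u\|.\tag{A.2}$$

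*Proof.* We have $M(q-u^+)-\frac12\nabla\Phi(u^+)\in N_P(u^+)$. Hence
$$2\langle M(q-u^+),u^+-u\rangle\ge\langle\nabla\Phi(u^+),u^+-u\rangle=\Phi(u^+)-\Phi(u)+\|u^+-u\|_A^2.$$
The Cauchy–Schwarz inequality gives (A.2). The left side equals $\|q-u\|_M^2-\|q-u^+\|_M^2-\|u^+-u\|_M^2$, which gives (A.1). ∎

### A.2 Preliminary results

**Lemma A.3.** *The point $w^\dagger$ exists, $\mathcal S$ is nonempty, and $g^iu^i\ge0$ for all $u\in\mathcal B$ and all $i$.*

*Proof.* Since $Z^\top p=0$, the function (2.1) is at least $\langle p,\mathbf 1\rangle-\|p\|^2/2$. Equality holds exactly when $\mathbf 1-Zw-p\in N_{[0,c]^n}(p)$. The optimality conditions for the projection defining $p$ provide such a $w$. The minimizers of (2.1) therefore form the nonempty polyhedron on which $(Zw-\mathbf 1+p)^i$ is nonnegative if $p^i=0$, zero if $0<p^i<c$, and nonpositive if $p^i=c$.

This proves the existence of $w^\dagger$ and the sign property. The optimality conditions for the least norm point of this polyhedron give $u\in\mathcal B$ with $Z^\top u=w^\dagger$ and $g^iu^i=0$ for all $i$. Thus $u\in\mathcal S$. ∎

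Let $A$ be a symmetric matrix with $0\preceq A\preceq\mathrm{Id}$, and let $M=\mathrm{Id}-A$. For a set $I$ of coordinates, put
$$\mathcal C_I=\{u:u^i\ge0\ \forall i\in I\},\qquad K_I=\mathcal C_I\cap\ker A,\qquad L_I=\{u\in\ker A:u^i=0\ \forall i\in I\}.$$
The *rank* of $I$ is $\operatorname{rk}I=\dim K_I-\dim L_I$. An *$I$-orbit* on $[s,T]$, where $T\le\infty$, is a sequence $u_{s-1},u_s,\dots$ in $\mathcal C_I$ such that
$$u_{t+1}=\operatorname{proj}_{\mathcal C_I}(M\hat u_t),\qquad s\le t<T,$$
for some parameters $\beta_t\in[0,1]$. In paragraphs A.2 and A.4 we write $v_t=u_t-u_{t-1}$.

**Lemma A.4.** *Let Assumption 1 hold. Put $\psi_t=\varphi_t+b/c$ in case (c) and $\psi_t=\varphi_t$ otherwise, and let $u_t=a_t-\psi_{t-1}p$. For both algorithms, $u_t$ converges to some $\bar u\in\mathcal S$, and for all large $t$,*
$$u_{t+1}=\operatorname{proj}_{\mathcal F}\big(\hat u_t-\gamma Z(Z^\top\hat u_t-w^\dagger)\big).\tag{A.3}$$
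*After deleting zero coordinates and changing some signs, a tail of $u_t-\bar u$ is an $I$-orbit, for some $A$ and $I$ satisfying*
$$\operatorname{rk}I\le k,\qquad\|u_t-\bar u\|_A=\sqrt\gamma\,\|w_t-w^\dagger\|.$$
*For Algorithm 2, $\|w_t-w^\dagger\|=O(t^{-\alpha})$.*

*Proof.* We have $w_t=Z^\top u_t$. Define
$$\Phi(u)=\gamma\|Z^\top u-w^\dagger\|^2+2\gamma\langle g,u\rangle,\qquad P_t=[0,1/\lambda_t]^n-\psi_tp.$$
Both terms of $\Phi$ are nonnegative on $\mathcal B$, and the zero set of $\Phi$ in $\mathcal B$ is $\mathcal S$. By (3.2), iteration (3.1) becomes
$$u_{t+1}=\operatorname{proj}_{P_t}\big(\hat u_t-\tfrac12\nabla\Phi(\hat u_t)\big).$$
In each case of Assumption 1, the boxes $P_t$ eventually increase to $\mathcal B$. For large $t$ we therefore have $u_t\in P_t$ and $P_t\cap\mathcal S\ne\emptyset$. By (A.1) with $u=u_t$, the quantity $\Phi(u_t)+\|v_t\|^2$ is eventually nonincreasing, so $\Phi(u_t)$ is bounded.

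The sets $P_t\cap\mathcal S=\{u\in P_t:Z^\top u=w^\dagger,\ \langle g,u\rangle=0\}$ are defined by fixed matrices. Lemma A.1 and the boundedness of $\Phi(u_t)$ give
$$\operatorname{dist}(u_{t+1},P_t\cap\mathcal S)\le C\,\Phi(u_{t+1})^{1/2}.$$
By (A.2), $\|\hat u_t-u_{t+1}\|_M^2\ge\delta_0\Phi(u_{t+1})$ for some $\delta_0>0$, where $M=\mathrm{Id}-\gamma ZZ^\top$. Then (A.1) yields
$$(1+\delta_0)\Phi(u_{t+1})+\|v_{t+1}\|^2\le\max\{(1+\delta_0)^{-1},\beta_t^2\}\,\big((1+\delta_0)\Phi(u_t)+\|v_t\|^2\big).$$
The left side decays geometrically for Algorithm 1 and is $O(t^{-2\alpha})$ for Algorithm 2. This proves the last claim. Since $\alpha>1$, it also gives $\sum_t\|v_t\|<\infty$, so $u_t\to\bar u\in\mathcal S$.

The argument of the projection tends to $\bar u-\gamma g$. Hence, for large $t$, the coordinates with $g^i\ne0$ are zero and the diverging endpoints of $P_t$ are inactive. This proves (A.3).

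Delete the coordinates with $g^i\ne0$ and reverse the sign of those with $p^i=c$. Let $A$ be the resulting signed principal submatrix of $\gamma ZZ^\top$. Let $I$ consist of the remaining indices with $p^i\in\{0,c\}$ and $\bar u^i=0$. All other constraints are eventually inactive, so a tail of $u_t-\bar u$ is an $I$-orbit with the stated seminorm. Finally, $K_I$ is identified with $T_{\mathcal S}(\bar u)$, which has dimension $\dim\mathcal S$, and $L_I$ contains $\operatorname{lin}\mathcal S$. Thus $\operatorname{rk}I\le k$. ∎

### A.3 Proof of Theorem 4.1

**Part 1.** Let $t$ be large and $M=\mathrm{Id}-\gamma ZZ^\top$. Write $u_t=\pi+e$ and $u_{t+1}=\pi'+e'$, where $\pi$ and $\pi'$ are the projections onto $\mathcal S$. By (A.3), $u_{t+1}=\operatorname{proj}_{\mathcal F}(\pi+Me)$. Testing this projection against $\pi'\in\mathcal F$ gives
$$\|e'\|^2\le\langle Me,e'\rangle+\langle\pi-\pi',e'\rangle\le\|e\|_M\|e'\|_M\le(1-\gamma\sigma^2)\|e\|\|e'\|.$$
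The second inequality uses $e'\in N_{\mathcal S}(\pi')$. The third uses the definition of $\sigma$ at both $u_t$ and $u_{t+1}$. Since $\|w_t-w^\dagger\|\le\|Z\|_{op}\|e\|$, the claim follows.

**Part 2.** Here $\mathcal F\ne\mathcal S$, because $w_*\neq0$. As $\pi$ ranges over $\mathcal S$, there are finitely many distinct closed cones
$$D_\pi=T_{\mathcal F}(\pi)\cap N_{\mathcal S}(\pi).$$
Every $u\in\mathcal F$ satisfies $u-\pi\in D_\pi$ for $\pi=\operatorname{proj}_{\mathcal S}u$. Conversely, if $e\in D_\pi$ is a unit vector and $\theta>0$ is small, then $\pi+\theta e$ lies in $\mathcal F$ at distance $\theta$ from $\mathcal S$. The infimum defining $\sigma$ is therefore attained: $\|Z^\top e\|=\sigma$ for some $\pi$ and some unit $e\in D_\pi$.

For every small $\theta>0$, the point $\pi+\theta e$ minimizes over $\mathcal F$ the differentiable function
$$\|Z^\top u-w_*\|^2-\sigma^2\operatorname{dist}^2(u,\mathcal S).$$
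Hence $\nu=\sigma^2e-ZZ^\top e$ belongs to $N_{\mathcal F}(\pi+\theta e)$. By continuity this also holds for $\theta=0$. Since
$$\pi+\theta Me=\pi+(1-\gamma\sigma^2)\theta e+\gamma\theta\nu,$$
the step (A.3) maps $\pi+\theta e$ to $\pi+(1-\gamma\sigma^2)\theta e$. If $\theta$ and $\lambda_0$ are small, (3.1) agrees with (A.3) at all these points. We take $a_1=\pi+\theta e$.

**Part 3.** Suppose that $\sum_t\|w_t-\bar w\|<\infty$, and put $r=\mathbf 1-Z\bar w$. If $r^i<0$, then $a_t^i$ is eventually nonincreasing. If $r^i=0$, its increments are absolutely summable. In both cases $a_t^i$ is bounded.

If $r^i>0$, then for large $t$,
$$\lambda_t^{-1}-a_{t+1}^i\le\big(\lambda_{t-1}^{-1}-a_t^i-\gamma r^i/2\big)_+,$$
so eventually $a_t^i=1/\lambda_{t-1}$. Therefore
$$w_t=\lambda_{t-1}^{-1}\sum_{i:\,r^i>0}z_i+O(1).$$
The index set is nonempty because the data are not separable, so the sum is nonzero by hypothesis. Then $w_t$ is unbounded, a contradiction. ∎

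### A.4 Proof of Theorem 4.2

Fix $A$. Until the final step of the proof, all constants depend only on $A$. In particular, they are uniform in the parameters $\beta_t\in[0,1]$.

**Energy.** By Lemma A.1 there is $H\ge1$ such that
$$\operatorname{dist}(u,K_I)\le H\|u\|_A\qquad\text{for all }I\text{ and all }u\in\mathcal C_I.\tag{A.4}$$
Along an $I$-orbit, define
$$r_t=\|u_t\|_A,\qquad E_t=(1+\delta)r_t^2+\|v_t\|^2,\qquad\delta=\frac1{16H^2}.$$
Apply Lemma A.2 with $\Phi=\|\cdot\|_A^2$. From (A.2) and (A.4),
$$\|\hat u_t-u_{t+1}\|_M^2\ge4\delta r_{t+1}^2.\tag{A.5}$$
Then (A.1) with $u=u_t$ gives
$$E_t-E_{t+1}\ge\delta(r_t^2+r_{t+1}^2)+\tfrac12\|v_{t+1}-\beta_tv_t\|_M^2+(1-\beta_t^2)\|v_t\|^2+\beta_t^2\|v_t\|_A^2.$$
Since $\|\cdot\|\le\|\cdot\|_M+\|\cdot\|_A$, we also have
$$\|v_{t+1}-v_t\|\le\|v_{t+1}-\beta_tv_t\|_M+r_t+r_{t+1}+\beta_t\|v_t\|_A+(1-\beta_t)\|v_t\|.$$
Combining the two estimates,
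$$r_t^2+r_{t+1}^2+\|v_{t+1}-v_t\|^2\le C(E_t-E_{t+1}).\tag{A.6}$$

**Reduction.** Write $u_t=l_t+u_t'$ with $l_t\in L_I$ and $u'_t\in L_I^\perp$. The matrix $M$ is the identity on $L_I$ and preserves $L_I^\perp$. The projection onto $\mathcal C_I$ adds a vector supported on $I$ that depends only on the coordinates in $I$. It follows that $u'_t$ is an $I$-orbit with the same $r_t$, and that
$$l_{t+1}-l_t=\beta_t(l_t-l_{t-1}),\qquad E_t=E'_t+\|l_t-l_{t-1}\|^2.\tag{A.7}$$
We call an orbit *reduced* if it lies in $L_I^\perp$.

The following lemma is the key step. It shows that, while little energy is lost, an orbit consists of boundedly many orbits of smaller rank.

**Lemma A.5.** *For every $I$ the following hold.*

1. *Every $I$-orbit on a finite interval $[s,T]$ satisfies $\|v_T-v_s\|^2\le C(E_s-E_T)$.*
2. *If $\operatorname{rk}I\ge1$, there are $\vartheta\in(0,1)$ and $N$ with this property. For any reduced $I$-orbit on a finite interval $[s,T]$ with $E_T\ge(1-\vartheta)E_s>0$, the interval can be cut into at most $N$ consecutive pieces. Each piece is either a single step, or an interval on which the sequence is a $J$-orbit for some $J\subset I$ of smaller rank.*

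*Proof.* It suffices to prove assertion 1 for reduced orbits. Indeed, by (A.7) the velocity in $L_I$ is multiplied over $[s,T]$ by some $\beta\in[0,1]$, and $(1-\beta)^2\le1-\beta^2$. We assume $T>s$ and argue by induction on the rank.

In rank zero, $K_I=L_I$, so (A.4) gives $\|u_t\|\le Hr_t$. Therefore
$$\|v_T-v_s\|\le H(r_T+r_{T-1})+H(r_{s+1}+r_s)+\|v_{s+1}-v_s\|,$$
and assertion 1 follows from (A.6).

Now let $\operatorname{rk}I\ge1$, and assume assertion 1 for all smaller ranks.

*Step 1: localization.* Let $h\in K_I\cap L_I^\perp$ be a unit vector, and let $J=\{i\in I:h^i=0\}$. Then $K_J=K_I+\mathbb Rh$ and $L_J\supset L_I+\mathbb Rh$, so $\operatorname{rk}J<\operatorname{rk}I$. Hence the continuous function
$$h\mapsto\max_{J\subset I,\ \operatorname{rk}J<\operatorname{rk}I}\ \min_{i\in I\setminus J}h^i$$
is positive on the unit vectors of $K_I\cap L_I^\perp$. By compactness it is at least $4\eta$ there, for some $\eta\in(0,1/4]$. Put $R=1/\eta$.

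Normalize the orbit so that $E_s=1$. Below, $o(1)$ denotes a quantity tending to zero with $\vartheta$, uniformly over the orbits in assertion 2. By (A.6), on $[s,T]$ we have
$$r_t=o(1),\qquad1-o(1)\le\|v_t\|\le1.$$

Let $t<T$ satisfy $\|u_t\|\ge R$. Let $t'$ be the first later time at which $\|u_{t'}\|<R$ or $\angle(u_t,u_{t'})\ge\eta$, and let $t'=T$ if there is no such time. We call $[t,t']$ a *flight*.

By (A.4), for small $\vartheta$ there is a unit vector $h\in K_I\cap L_I^\perp$ within distance $\eta$ of $u_t/\|u_t\|$. Choose $J$ of smaller rank with $h^i\ge4\eta$ on $I\setminus J$. Since $Mh=h$, for $t\le j<t'$ we have
$$\big\|M\hat u_j-\|u_j\|h\big\|\le1+2\eta\|u_j\|\le3\eta\|u_j\|.$$
So $(M\hat u_j)^i>0$ for $i\in I\setminus J$, and the flight is a $J$-orbit. By the induction hypothesis, the velocity varies by $o(1)$ during a flight, whatever its length.

*Step 2: counting flights.* On a flight $[t,t']$, the displacement $\Delta=u_{t'}-u_t$ makes an angle $o(1)$ with both $v_t$ and $v_{t'}$. Also $\|u_{t'}\|\ge R-1>0$. Since $u_{t'}=u_t+\Delta$, plane geometry gives
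$$\angle(u_t,\Delta)=\angle(u_t,u_{t'})+\angle(u_{t'},\Delta).$$
Hence a flight ending with $\angle(u_t,u_{t'})\ge\eta$ decreases the angle between position and velocity by at least $\eta/2$. Starting from $s$, at most $2\pi/\eta+1$ consecutive flights therefore bring us either to $T$ or to a time $t_1$ with $\|u_{t_1}\|<R$.

In the second case, take $N_1=\lceil8R/\eta\rceil$ single steps, stopping if $T$ is reached. Otherwise put $t_2=t_1+N_1$. By (A.6), the velocity varies by $o(1)$ on $[t_1,t_2]$. Thus, for $j=t_2$,
$$\Big\|\frac{u_j}{j-t_1}-v_{t_2}\Big\|\le\frac\eta8+o(1).\tag{A.8}$$
In particular $\|u_{t_2}\|\ge R$, and a flight starts at $t_2$. The velocity varies by $o(1)$ on this flight, so (A.8) holds at all its times, including the last. This gives $\|u_j\|\ge R$ and $\angle(u_j,v_{t_2})<\eta/2$ throughout. Neither stopping condition can occur, so the flight ends at $T$. Assertion 2 follows for a sufficiently small fixed $\vartheta$.

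*Step 3: assertion 1.* The case $E_s=0$ is trivial. If $E_T<(1-\vartheta)E_s$, then
$$\|v_T-v_s\|^2\le4E_s\le4(E_s-E_T)/\vartheta.$$
Otherwise use assertion 2, apply (A.6) or the induction hypothesis on each piece, and sum using the Cauchy–Schwarz inequality. ∎

**Lemma A.6.** *Let $\operatorname{rk}I\le1$. There is $\rho\in(0,1)$ such that the time interval $[s,T]$ of any $I$-orbit splits into at most three intervals, on each of which*
$$r_t\le C\rho^{\,t-t_0}\sqrt{E_s}.$$
*Here $t_0$ is the left endpoint of the interval in question.*

*Proof.* We may assume that the orbit is reduced. On any interval where $\|u_t\|\le Hr_t$, inequality (A.6) gives
$$E_{t+1}\le C(r_t^2+r_{t+1}^2)\le C(E_t-E_{t+1}),\tag{A.9}$$
so $E_t$ decays geometrically there. This settles rank zero.

In rank one, $K_I\cap L_I^\perp=\mathbb R_+h$ for a unit vector $h$. Write $u_t=\xi_th+u_t^\perp$ with $u_t^\perp\perp h$, and put
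$$b_t=\xi_t-\xi_{t-1},\qquad E_t^\perp=(1+\delta)r_t^2+\|v_t^\perp\|^2.$$
By (A.4), $\|u_t^\perp\|\le Hr_t$. Also $r_{t-1}\le r_t+\|v_t^\perp\|$. So $E_t^\perp$ is comparable to $r_t^2+r_{t-1}^2$.

We have $u_{t+1}=M\hat u_t+\nu_t$ with $\nu_t\ge0$ supported on $I$. Hence $b_{t+1}\ge\beta_tb_t$, and the following three sets are consecutive intervals:
$$\mathcal T_1=\{t:b_t<0,\ \xi_t\ge0\},\qquad\mathcal T_2=\{t:b_t<0,\ \xi_t<0\},\qquad\mathcal T_3=\{t:b_t\ge0\}.$$

On $\mathcal T_2$ we have $\|u_t\|=\operatorname{dist}(u_t,K_I)\le Hr_t$, so (A.9) applies.

On $\mathcal T_3$, the point $u_t+\beta_tb_th$ belongs to $\mathcal C_I$. Using it in (A.1), together with (A.5), gives
$$E_t^\perp-E_{t+1}^\perp\ge\delta(r_t^2+r_{t+1}^2).\tag{A.10}$$
Hence $E_t^\perp$ decays geometrically on $\mathcal T_3$.

It remains to treat $\mathcal T_1$. We first claim that
$$\xi_{t+1}\ge0\quad\Longrightarrow\quad r_{t+1}\le\|\hat u_t^\perp\|\le2H(r_t+r_{t-1}).\tag{A.11}$$
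If $\hat\xi_t\ge0$, then $\hat\xi_th$ is a fixed point of the nonexpansive map $\operatorname{proj}_{\mathcal C_I}\circ M$, so $r_{t+1}\le\|u_{t+1}-\hat\xi_th\|\le\|\hat u_t^\perp\|$. If $\hat\xi_t<0$, then
$$\|u_{t+1}\|^2=\langle u_{t+1},M\hat u_t\rangle\le\hat\xi_t\xi_{t+1}+\|u_{t+1}\|\|\hat u_t^\perp\|\le\|u_{t+1}\|\|\hat u_t^\perp\|.$$
This proves (A.11).

Let $J=\{i\in I:h^i=0\}$, and call $t$ a *contact time* if $\nu_t^i>0$ for some $i\in I\setminus J$. At any other time, the step is a projection onto $\mathcal C_J$. This cone contains $u_t+\beta_tb_th$, so (A.10) holds again.

At a contact time, $u_{t+1}^i=0$ for some $i$ with $h^i>0$, which gives $|\xi_{t+1}|\le Cr_{t+1}$. If $t+2\in\mathcal T_1$, then $|b_{t+2}|\le\xi_{t+1}$, and two applications of (A.11) give
$$E_{t+2}\le CE_t^\perp.\tag{A.12}$$

Now fix $t\in\mathcal T_1$. Sum (A.10) up to the first contact time at or after $t$, use (A.11) and (A.12) for the next two steps, and sum (A.6) afterwards. Stop if $\mathcal T_1$ ends earlier. The result is $\sum_{j\in\mathcal T_1,\,j\ge t}r_j^2\le CE_t^\perp$. Consequently, $\Sigma_t=\sum_{j\in\mathcal T_1,\,j\ge t}E_j^\perp$ satisfies
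$$\Sigma_t\le CE_t^\perp=C(\Sigma_t-\Sigma_{t+1}).$$
Thus $\Sigma_t$ decays geometrically from an initial value at most $CE_s$, and $r_t^2\le\Sigma_t$. ∎

**Proposition A.1.** *For every $I$-orbit on $[s,T]$ with $E_s\le1$ and every $\varepsilon\in(0,1/2]$,*
$$\#\{t\in[s,T]:r_t>\varepsilon\}\le C\log^{\max\{\operatorname{rk}I,1\}}(1/\varepsilon).$$

*Proof.* For rank at most one, apply Lemma A.6. For larger rank we use induction, and we may assume that the orbit is finite and reduced. Every time with $r_t>\varepsilon$ has $E_t>\varepsilon^2$. Since $E_t$ is nonincreasing, these times are covered by $O(\log(1/\varepsilon))$ intervals of the form
$$\{t:(1-\vartheta)^{j+1}<E_t\le(1-\vartheta)^j\}.$$
By Lemma A.5, each interval consists of at most $N$ pieces, which are single steps or orbits of smaller rank. By induction, each piece contributes at most $C\log^{\operatorname{rk}I-1}(1/\varepsilon)$ times. ∎

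*Proof of Theorem 4.2.* Lemma A.4 gives the bound $O(t^{-\alpha})$. It also provides an infinite $I$-orbit with $\operatorname{rk}I\le k$, $r_t=\sqrt\gamma\|w_t-w^\dagger\|$ and $E_t\to0$. Proposition A.1, applied to a tail of this orbit, gives (4.1). To obtain (4.2) for large $t$, choose $\varepsilon$ so that the right side of (4.1) equals $t/2$. If $k\le1$, the last interval in Lemma A.6 is infinite, which gives linear convergence. ∎

### A.5 Proof of Theorem 4.3

We construct an orbit that bounces between two sides of the dual solution set, with about $\sqrt t$ iterations between collisions at time $t$. Each collision excites a mode that contributes to the primal error. Decimal coefficients in the formulas below are exact.

**Step 1: the data.** We first use seven points. For a small $\iota>0$, define in $\mathbb R^7$
$$\begin{aligned}
f_1&=(1,\,1,\,-b_1,\,b_2,\,b_2,\,b_2,\,b_2),\\
f_2&=(1,\,-1,\,0,\,b_3,\,-b_3,\,0,\,0),\\
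f_3&=(\iota,\,-\iota,\,0,\,-\iota/b_3,\,\iota/b_3,\,b_4,\,-b_4).
\end{aligned}$$
Here $b_1=2+4b_2$, and $b_2\in(0,1)$ is chosen so that $\|f_1\|^2=100/3$. We take $b_3=\sqrt{13/37}$, so that $\|f_2\|^2=100/37$, and we choose $b_4$ so that $\|f_3\|=1$. The vectors $\mathbf 1,f_1,f_2,f_3$ are pairwise orthogonal. Set
$$M=0.03\,f_1f_1^\top+0.37\,f_2f_2^\top+0.5\,f_3f_3^\top,\qquad Z=(\mathrm{Id}-M)^{1/2}.$$
Then $\|Z\|_{op}=1$, $Z\mathbf 1=\mathbf 1$ and $\ker Z=\operatorname{span}(f_1,f_2)$. The data are separable, $\mathbf 1$ is a dual solution, $w_*=\mathbf 1$ and $k=2$.

Ignore the upper bound $1/\lambda_t$ for now. With $\gamma=1$, iteration (3.1) reads
$$a_{t+1}=\mathbf 1+M\hat a_t+\nu_t,\qquad\nu_t=(-\mathbf 1-M\hat a_t)_+.$$
Introduce the coordinates
$$\chi=0.03\langle f_1,a\rangle,\quad\omega=0.37\langle f_2,a\rangle,\quad\zeta=\langle f_3,a\rangle/\iota,\quad X=1+\chi+\omega,\quad Y=1+\chi-\omega.$$
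Since $Zf_3=f_3/\sqrt2$,
$$\|w_t-w_*\|\ge\iota|\zeta_t|/\sqrt2.\tag{A.13}$$
When $(X,Y,\zeta)$ is near zero, $\mathbf 1+Ma$ is near $\mathbf 1-f_1$, so only the first two constraints can be active. With $\kappa=0.85$, the iteration is then
$$\begin{aligned}
X_{t+1}&=\hat X_t+0.4(\nu_t^1-\kappa\nu_t^2),&\qquad\nu_t^1&=(-\hat X_t-\iota^2\hat\zeta_t/2)_+,\\
Y_{t+1}&=\hat Y_t+0.4(\nu_t^2-\kappa\nu_t^1),&\nu_t^2&=(-\hat Y_t+\iota^2\hat\zeta_t/2)_+,\\
\zeta_{t+1}&=\hat\zeta_t/2+\nu_t^1-\nu_t^2.
\end{aligned}\tag{A.14}$$
This system is positively homogeneous and invariant under $(X,Y,\zeta)\mapsto(Y,X,-\zeta)$. Its *state* at time $t$ consists of the values at times $t-1$ and $t$. In Steps 2–4 we study (A.14) on its own.

**Step 2: one collision.** We will fix a large constant $\Lambda$, then a small $\tau$, then a small $\iota$, and finally a large starting time $t_0$. The symbol $o(1)$ denotes a quantity that can be made uniformly small by the last two choices. Put $\Theta=[0.7,0.95]$.

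A state at time $t\ge t_0$ is an *arrival at the first wall*, with parameters $U>0$, $\theta\in\Theta$, $\xi$ and $D$, if
$$X_t=U(1-\theta),\quad X_t-X_{t-1}=-U,\quad Y_t=UD,\quad Y_t-Y_{t-1}=U\xi,\quad|\zeta_t|+|\zeta_{t-1}|\le\iota U.$$
Arrivals at the second wall are defined by symmetry. An arrival is *admissible* if
$$-1\le\xi\le0.57,\qquad\Lambda^{-1}\le D/\sqrt t\le\Lambda.$$

Start from an admissible arrival at the first wall. Since $\beta_t=1-O(1/t)$, direct iteration gives the following values, up to errors $o(1)$.

| $j$ | $-\hat X_{t+j}/U$ | $\zeta_{t+j+1}/U$ |
|---|---|---|
| 0 | $\theta$ | $\theta$ |
| 1 | $1+0.2\theta$ | $1+1.2\theta$ |
| 2 | $1.2-0.36\theta$ | $2.2+0.34\theta$ |
| 3 | $0.84-0.552\theta$ | $2.54-0.812\theta$ |
| 4 | $0.288-0.4464\theta$ | $1.44-0.982\theta$ |
| 5 | $0.072-0.5616\theta$ | $0.17-0.576\theta$ |

For $\theta\in\Theta$, the middle column is positive for $j\le3$ and less than $-0.02$ for $j=4$. So the collision lasts exactly four steps. At time $t+4$ the velocities of $X$ and $Y$ are $U(e+o(1))$ and $-U(m+o(1))$, where
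$$e=0.216+0.1152\,\theta,\qquad m=\kappa(1+e)-\xi\in[0.53,2.13].$$

Continue the motion from time $t+4$ with $\nu=0$, for $O(\sqrt t)$ steps. We call this the *free continuation*. The velocities of $X$ and $Y$ are multiplied by a common factor $1+o(1)$. Four steps of the free recursion for $\zeta$ multiply its state by $-\frac14(\mathrm{Id}+O(1/t))$, so $4l$ steps multiply it by $(-\frac14)^l(\mathrm{Id}+o(1))$. Every entry of the last column of the table has absolute value at least $0.2$. Hence, along the collision and the free continuation,
$$C^{-1}U2^{-j/2}\le|\zeta_{t+j}|\le CU2^{-j/2},\qquad j\ge1.\tag{A.15}$$

Along the free continuation, define
$$\theta'_j=1-\frac{Y_j}{Y_{j-1}-Y_j}=j-t-\frac Dm+o(1)\sqrt t.\tag{A.16}$$
At most one $j$ satisfies $\theta'_j\in\Theta$, because $Y$ is negative after such a time.

Suppose that $\theta'_{t'}\in\Theta$. For $t+4\le j<t'$, both $\hat X_j$ and $\hat Y_j$ are at least $0.02U$. By (A.15) and the smallness of $\iota$, the free continuation is then the true orbit up to time $t'$. Also $t'-t\ge\sqrt t/C$, so (A.15) gives the smallness of $\zeta$ required for an arrival. The state at $t'$ is thus an arrival at the second wall, with
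$$\frac{U'}U=m+o(1),\qquad\xi'=\frac em+o(1),\qquad t'-t=(1+o(1))\frac Dm,\qquad D'=(1+o(1))\,\xi'(t'-t).\tag{A.17}$$
Put $S=D/(\kappa-\xi)$. Since $m-\kappa e=\kappa-\xi$, we obtain
$$S'=(1+o(1))\,G(\xi')\,S,\qquad G(\xi)=\frac{\xi(1-\kappa\xi)}{\kappa-\xi}.\tag{A.18}$$

**Step 3: choosing the outcome of a collision.** A *sweep* is a closed line segment of states with three properties:

- all its points are admissible arrivals at the same wall and the same time;
- $\theta$ takes every value in $\Theta$ along it;
- $\xi$ and $\log D$ vary by at most $\tau^2$ along it.

*Claim.* Given a sweep and $e_0\in[0.30,0.32]$, there is a closed subsegment on which $|e-e_0|\le\tau$ and whose image at the next arrival has all the properties of a sweep, except possibly admissibility.

To prove this, note that $e$ ranges over $[0.29664,0.32544]$ along the sweep. It is a ratio of affine functions, and hence monotone. Restrict to the subsegment where it ranges over $[e_0-\tau,e_0+\tau]$. The values of $m$ at the two endpoints differ by at least $2\kappa\tau-\tau^2$. So the values of $D/m$ differ by at least $\tau\sqrt t/C$.

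The four collision steps are the same linear map on the whole sweep. Thus each $\theta'_{t'}$ is a ratio of affine functions. By (A.16) and the intermediate value theorem, there are at least $\tau\sqrt t/C$ integers $t'$ for which $\theta'_{t'}$ maps a subsegment onto $\Theta$. These subsegments are disjoint.

The parameter $\xi'$ is exactly minus the ratio of the two velocities at time $t+4$. It is therefore a single bounded monotone function along the sweep. On one of the disjoint subsegments it varies by at most $C/(\tau\sqrt t)$. By (A.17), $\log D'$ varies by $o(1)$ there. The evolution up to $t'$ is linear on this subsegment, so its image is a segment. The claim follows.

**Step 4: an infinite sequence of collisions.** Start at $t_0$ with the sweep
$$U=1,\qquad\theta\in\Theta,\qquad\xi=-1,\qquad D=\sqrt{t_0},\qquad\zeta_{t_0}=\zeta_{t_0-1}=0.$$
We apply the claim repeatedly. At each stage we choose $e_0$ using the values of $\xi$ and $S$ at the midpoint of the current sweep. By (A.17),
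$$\xi'=F(\xi,e_0)+O(\tau),\qquad F(\xi,e)=\frac e{\kappa(1+e)-\xi}.$$

As long as $F(\xi,0.32)<0.56$, choose $e_0=0.32$. For $-1\le\xi\le0.57$,
$$F(\xi,0.32)-\xi=\frac{\xi^2-1.122\xi+0.32}{1.122-\xi}\ge0.002.$$
For small $\tau$, this initial stage ends after at most an absolute number of collisions, and each of them has $0.14\le\xi'\le0.561$.

At the end of this stage,
$$F(\xi,0.30)<0.555,\qquad F(\xi,0.32)\ge0.56.$$
Both inequalities also hold for every $\xi\in[0.554,0.561]$. From then on we can therefore always make $F(\xi,e_0)$ equal to either $0.555$ or $0.56$. Choose $0.56$ if $S<\sqrt t$, and $0.555$ otherwise. We have $t'/t=1+o(1)$ and
$$0.99<G(0.555)<0.995,\qquad1.01<G(0.56)<1.02.$$
By (A.18), the ratio $S/\sqrt t$ increases when it is below one and decreases otherwise, each time by a bounded factor. It therefore stays between two absolute positive constants, including during the initial stage. Choosing $\Lambda$ accordingly, all arrivals are admissible and the construction continues indefinitely.

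The chosen subsegments pull back to nested closed subsegments of the first sweep. Take a point in their intersection. Its arrival times $t_j$ and speeds $U_j$ satisfy
$$\sqrt{t_j}/C\le t_{j+1}-t_j\le C\sqrt{t_j},\qquad2^{-j}\le U_j\le C(2/3)^j.$$
For the bounds on $U_j$ we used that $m\ge0.53$ always, and that $m<0.6$ after the initial stage. In particular, $j/C\le\sqrt{t_j}-\sqrt{t_0}\le Cj$. Together with (A.15), this gives, for all $t>t_0$,
$$|\zeta_t|\ge\exp(-C\sqrt t),\qquad|X_t|+|Y_t|+|\zeta_t|\le C\sqrt{t_0},\tag{A.19}$$
with $C$ independent of $t_0$.

**Step 5: starting from rest.** We use the third constraint to reach a small positive multiple of the state selected in Step 4. Take
$$a_0=a_1=\varrho\mathbf 1+(1/b_1+l)f_1+\omega f_2,$$
where $l>0$ and $\omega$ are chosen below, and $\varrho$ is large enough that $a_0\ge0$.

While only the third constraint acts, $\omega$ is constant, $\zeta_t=0$ and $\chi_t=1/b_1+lh_t$. Here $h_0=h_1=1$ and
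$$h_{t+1}=\begin{cases}m_0\hat h_t&\text{if }\hat h_t>0,\\ \hat h_t&\text{if }\hat h_t\le0,\end{cases}\qquad m_0=1-0.03\,b_1^2\in(0,1).$$
We must have $\hat h_t\le0$ at some time. Otherwise the ratios $q_t=h_t/h_{t-1}$ would be positive and would satisfy
$$q_{t+1}-q_t=m_0(1+\beta_t)-\frac{m_0\beta_t}{q_t}-q_t\le2m_0-2\sqrt{m_0\beta_t}.$$
This is impossible, since the right side has a negative limit.

After the first such time, the motion is free and strictly decreasing. Thus $\pi_t=h_{t-1}-h_t$ is eventually positive, $\pi_t=O(t^{-\alpha})$, and $h_t$ decreases to a negative limit.

Let $\theta$ and $D=\sqrt{t_0}$ be the parameters of the selected state, and set
$$l=\frac{1+1/b_1}{\pi_{t_0}(1-\theta+D)/2-h_{t_0}},\qquad U=l\pi_{t_0},\qquad\omega=\frac{U(1-\theta-D)}2.$$
As $t_0\to\infty$, the number $l$ stays positive and bounded, while $U\sqrt{t_0}\to0$ and $\omega\to0$. These choices make the state at $t_0$ equal to $U$ times the selected state.

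For $t<t_0$ we have $\hat h_t\ge h_{t_0}$, so $\hat X_t>0$ and $\hat Y_t>0$. It follows that $\hat\chi_t>-1$, and coordinates 4 to 7 of $\mathbf 1+M\hat a_t$ are at least $1-b_2-b_3|\omega|>0$. So only the third constraint acts before $t_0$, as we assumed.

By homogeneity and (A.19), the solution of (A.14) from this state stays within $CU\sqrt{t_0}$ of zero. For large $t_0$ it therefore describes the algorithm at all later times. The sequence $a_t$ is bounded, so the upper bounds $1/\lambda_t$ are never active when $\lambda_0$ is small. By (A.13) and (A.19), the required lower bound holds for all $t>t_0$.

**Step 6: the first $t_0$ iterates.** Add an eighth point in a new orthogonal direction, with squared norm $\varsigma\in(0,1)$. This changes neither $k$ nor $\|Z\|_{op}$, and the new dual coordinate evolves independently of the others. Start it close to its optimal value $1/\varsigma$, but not equal to it. By (A.1) it remains close, so its constraints are inactive for small $\lambda_0$.

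Its error at time $t$ is the initial error times a polynomial in $\varsigma$ whose value at zero is one. Choose $\varsigma$ outside the roots of these polynomials for $t\le t_0$. Then $w_t\ne w_*$ for all $t\le t_0$, and enlarging $C$ completes the proof. ∎
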